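# A Short Proof of the Fixed-point Theorem for the Throughput Estimate of Lock-free Data Structures

Claude

*Autonomous unpublished manuscript*

**Abstract.** In their average-based model of lock-free data structures, Atalar, Renaud-Goud and Tsigas estimate the throughput from the least solution of a balance equation, and show that an explicit iteration computes this estimate. This paper gives a simpler, self-contained proof of their theorem, for any number of threads and any non-negative costs such that the CAS latency and the mean parallel work are positive. The prescribed starting point of the iteration is the image of the empty retry loop under the iterated map. One induction then gives both the convergence and the minimality of the limit. The proof needs neither the lemma on the switch between contention modes, nor the hypothesis that a CAS costs at least as much as a Read, nor the Knaster–Tarski theorem.

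## I. Introduction

Many lock-free stacks, queues and counters are built around a retry loop. A thread reads a shared word, prepares a new value, and tries to install it with a compare-and-swap (CAS). The throughput depends on the number of threads in the loop, and this number depends in turn on the throughput.

Atalar, Renaud-Goud and Tsigas [1] express this dependence as a balance equation in one unknown. The equation can have several solutions, and their model retains the least one. Their throughput theorem [1, Theorem 1] gives a sequence that converges to this solution.

In this work, we prove that theorem with the same model, the same sequence and the same starting point. Two observations shorten the argument.

1. The success period is singular when the retry loop is empty, but the latency of an operation is not. The iteration can therefore be started one step earlier, at 0, which lies below every solution.
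2. The iterates increase, so an upward jump between the two contention modes would do no harm. There is no need to find where the two modes cross, or to show that they cross only once.

As in [1], the theorem concerns the estimate defined by the model. The agreement of this estimate with hardware is an experimental matter. We do not revisit it, nor the separate Markov chain analysis of [1].

Section II discusses earlier work and compares the two proofs. Section III fixes the notation. Section IV presents the model, then the theorem and its proof. Section V gives three complements, on which the proof does not depend.

## II. Related Work

The balance equation is an instance of Little's law [5]. Reaching a least fixed point by iterating a monotone map from the bottom of its domain, under a continuity condition, is a classical idea. It is known as Kleene's theorem, a case of the Tarski–Kantorovich principle (see [7], [8]). We use this idea and write out the few lines that it takes on the real line.

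Closer to our subject, the authors of [1] had treated constant work sizes in [2], where they already retain the smallest fixed point of a self-map of $[0,P]$, for $P$ threads. Their average-based analysis also appears in the report [3]. Aksenov, Alistarh and Kuznetsov [4] give a simpler throughput analysis, but for a different, lock-based model. We know of no proof of the theorem other than that of [1].

***Comparison with the original proof:*** We keep from [1] the function that we call $R$ (there $f_1$) and the idea of using its monotonicity. The iterated map is of course the same. The proof in [1] also goes through the following steps.

- (a) A switching lemma places the frontier between the modes at or below 1, assuming that a CAS costs at least as much as a Read, and excludes any other crossing.
- (b) A second function $f_2$ is introduced, shown to be bijective, and inverted.
- (c) A limit at 0 is combined with (a) to compare the success periods of the two modes.
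- (d) This comparison is used to show that the first step of the iteration does not go down.
- (e) The Knaster–Tarski theorem [6] is applied.

Here, (a) and (c) give way to the fact that the expansion is non-negative. Step (b) becomes one identity, (d) follows from $0\le u_0$, and (e) is replaced by the convergence of bounded monotone sequences.

The proof also covers two points that [1] leaves implicit. The starting point lies below every solution, and the limit is a fixed point. The latter does not follow from monotonicity alone. For instance, the map equal to $(1+x)/2$ on $[0,1)$ and to $2$ on $[1,2]$ has 2 as its only fixed point, while its iterates from 0 tend to 1.

## III. Preliminaries

We recall the setting of [1].

### A. System Settings

Each of $P\ge1$ threads alternates between a *parallel section*, of mean duration $pw$, and a *retry loop*. A retry consists of a Read, some *critical work* of mean duration $cw$, and a CAS. The thread leaves the loop when its CAS succeeds. The latencies of a Read and of a CAS are $rc$ and $cc$. Throughout,

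$$pw>0,\qquad cc>0,\qquad cw\ge0,\qquad rc\ge0 .$$

We write $a=rc+cw+cc$ for the duration of an undisturbed operation.

### B. Execution Description

A *success period* runs from the end of one successful CAS to the end of the next, and the throughput is the inverse of its mean length. It consists of a *slack time*, before the first access to the data structure, and a *completion time*. The delay caused by the serialization of concurrent CAS's is the *expansion*.

The model expresses these quantities as functions of the mean number $x$ of threads in the retry loop, denoted by $\overline{P_{rl}}$ in [1]. We write $e(x)$ for the expected expansion and $sp(x)$ for the expected success period.

## IV. Average-based Approach

We first give the formulas that define the model of [1] in its two modes, and then solve it.

### A. Contended System

The expansion is zero on $[0,1]$. For $x\ge1$ it is defined by

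$$e'(x)=cc\,\frac{cc/2+e(x)}{2cc+cw+e(x)},\qquad e(1)=0 .$$

Separating the variables gives

$$x=1+\frac{e(x)}{cc}+\Big(\frac32+\frac{cw}{cc}\Big)\ln\Big(1+\frac{2e(x)}{cc}\Big). \tag{1}$$

On $[1,\infty)$, the function $e$ is thus the inverse of a continuous increasing bijection from $[0,\infty)$ to $[1,\infty)$. Hence $e$ is *continuous, non-negative and non-decreasing* on $[0,\infty)$. The proof of the theorem uses nothing else about it.

The completion time is $2cc+cw+e(x)$. The slack time is modeled as the earliest of $x$ independent uniform instants in an interval of length $b=cw+e(x)$, with mean $b\int_0^1(1-t)^x\,dt=b/(x+1)$. The contended success period is the sum of these two times.

### B. Non-contended System

Without contention, every operation stays in the retry loop for a time $a$. Little's law, applied to the loop, gives the success period $a/x$.

### C. Unified Solving

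The model changes mode at

$$x_0=\frac{-(cc+cw-rc)+\sqrt{(cc+cw-rc)^2+4a(cw+2cc)}}{2(cw+2cc)},$$

denoted by $P_{rl}^{(0)}$ in [1]. This is the positive root of $cw\,x(x+2)+2cc\,x(x+1)=a(x+1)$, so that

$$cw\Big(x_0+\frac{x_0}{x_0+1}\Big)+2cc\,x_0=a. \tag{2}$$

The unified success period is

$$sp(x)=\begin{cases}a/x & \text{if } 0<x\le x_0,\\[4pt] \big(cw+e(x)\big)\dfrac{x+2}{x+1}+2cc & \text{if } x>x_0.\end{cases} \tag{3}$$

Little's law, applied to the parallel section, gives the balance equation

$$sp(x)=\frac{pw}{P-x},\qquad 0<x<P. \tag{4}$$

The throughput estimate is $T=1/sp(x^*)$, where $x^*$ is the least solution of (4). The existence of $x^*$ is part of what we prove.

**Theorem 1** ([1, Theorem 1]). *Let $P\ge1$, $pw,cc>0$ and $cw,rc\ge0$, and let $sp$ be given by (3). Define*

$$u_0=\frac{rc+cw+cc}{pw+rc+cw+cc}\,P,\qquad u_{n+1}=\frac{u_n\,sp(u_n)}{pw+u_n\,sp(u_n)}\,P\quad(n\ge0).$$

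*Then (4) has a least solution, and $(u_n)$ is non-decreasing and converges to it. In particular,*

$$T=\Big(sp\big(\lim_{n\to\infty}u_n\big)\Big)^{-1}.$$

*Proof.* Let $R(x)=x\,sp(x)$, the mean latency of an operation, and set $R(0)=a$. Then $R$ equals $a$ on $[0,x_0]$, and beyond $x_0$ it equals

$$g(x)=\big(cw+e(x)\big)\Big(x+\frac{x}{x+1}\Big)+2cc\,x .$$

The function $g$ is continuous and increasing on $[0,\infty)$, and $g(x_0)\ge a$ by (2), since $e\ge0$. Hence $R$ is positive, non-decreasing and left-continuous, and so is

$$F(x)=\frac{R(x)}{pw+R(x)}\,P .$$

The values of $F$ lie in $(0,P)$, and for $x>0$,

$$F(x)-x=\frac{x}{pw+R(x)}\,\big((P-x)\,sp(x)-pw\big).$$

The fixed points of $F$ are therefore exactly the solutions of (4).

Put $u_{-1}=0$. Then $u_n=F(u_{n-1})$ for every $n\ge0$, *including $n=0$*. For any $y\ge0$ with $F(y)\le y$, we have

$$u_{n-1}\le u_n\le y\qquad\text{for all } n\ge0. \tag{5}$$

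Indeed, the case $n=0$ follows from $0\le F(0)\le F(y)\le y$, and applying $F$ to (5) gives the next case.

With $y=P$, (5) shows that $(u_n)$ converges from below to some $x^*$, and $F(x^*)=x^*$ by left-continuity. With $y$ any fixed point, (5) gives $x^*\le y$. So $x^*$ is the least solution of (4). ∎

## V. Applications

### A. Bounds on the Throughput Estimate

By (4), $T=(P-x^*)/pw$. Thus (5) gives, for every $n\ge0$ and every $y\in(0,P]$ with $(P-y)\,sp(y)\le pw$,

$$\frac{P-y}{pw}\;\le\;T\;\le\;\frac{P-u_n}{pw}.$$

For $n=0$, the right-hand side is $P/(pw+a)$, the thread-wise upper bound of [1], [2]. Each further iterate gives an upper bound that is at least as tight.

### B. Frontier between the Modes

The switching lemma [1, Lemma 2] explains the choice of $x_0$: if $cc\ge rc$, the two expressions in (3) agree at $x_0$ and at no other positive point. We did not need it, but it is quickly recovered.

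The left-hand side of (2), viewed as a function of $x_0$, is increasing, and its value at 1 is $\frac32cw+2cc\ge a$. So $x_0\le1$, which gives $e(x_0)=0$ and $g(x_0)=a$. Since $g$ is strictly increasing, $g(x)/x=a/x$ holds only at $x_0$.

If $cc<rc$, the function (3) may jump upward at $x_0$, and Theorem 1 still applies to it.

### C. An Instance with Several Solutions

The minimality in Theorem 1 cannot be obtained from a uniqueness argument. Take $rc=cw=cc=1$, $P=64$ and $pw=300$. The function $W(x)=(P-x)\,sp(x)$ is continuous on $(0,64]$ by Section V-B, and (4) reads $W(x)=300$. Since $11+\frac52\ln21<20$, Equation (1) gives $e(20)>10$, hence $sp(20)>13$. Therefore

$$W(0^+)=+\infty,\qquad W(1)=220.5,\qquad W(20)>572,\qquad W(64)=0 .$$

Equation (4) thus has a solution in each of $(0,1)$, $(1,20)$ and $(20,64)$. In particular, $F$ is not in general a contraction of $[0,P]$.

## VI. Conclusion

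We have proved the throughput theorem of the average-based model of [1] by starting its iteration from the empty retry loop. The argument needs only that the latency of an operation is positive, non-decreasing and left-continuous in the mean number of competing threads. It therefore applies unchanged if the expansion in (3) is replaced by any other continuous, non-negative and non-decreasing function.
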